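# Necessary and sufficient output dissipation conditions for robust output stability and input-to-output stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaillet, Karafyllis and Wang have shown that output dissipation, with a non-increasing dissipation rate, leads to uniform robust output convergence and to input-to-output stability. Their condition for robust stability is not necessary, even for scalar analytic systems. We weaken both of their conditions until they become necessary and sufficient, for forward complete locally Lipschitz systems with a closed, possibly unbounded, input set and, more generally, for forward complete upper semicontinuous differential inclusions with compact convex values. For robust stability, the Lyapunov functions may depend on time, and at time $t$ they are tested only against disturbances of magnitude at most $t$. For input-to-output stability in the maximum form, we characterize every prescribed continuous non-decreasing gain without loss, using one time-dependent dissipation rate and Lyapunov functions indexed by the input bound. All the Lyapunov functions can be taken smooth. We also answer a question of these authors on non-uniform convergence and find, up to a boundary case, the exact stability range of their adaptive control example.

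## 1 Introduction

In adaptive control, observation and regulation, only an output of the system is expected to converge. The Lyapunov function that comes with the design then typically dissipates in terms of that output alone. Such dissipation does not bound the convergence time uniformly over bounded sets of initial states [14].

Karafyllis and Chaillet [9] recovered uniformity for input-free systems by asking that the dissipation rate be non-increasing along solutions. Chaillet, Karafyllis and Wang [5] extended this idea to systems with inputs. Their Theorem 1 gives uniform output convergence for disturbances in an arbitrary set, and their Theorem 3 gives input-to-output stability (IOS) with an explicit gain. Both are sufficient conditions.

The available converse theorems leave open what a necessary condition should be at this level of generality. The smooth converse theorems for robust stability in [13, 17] assume a compact disturbance set. Those for differential inclusions [6, 18] assume locally bounded velocities and, for general outputs, robustness of the estimate under perturbations of the inclusion [18]. The recent full-state results of [3] allow general input sets, and give a possibly discontinuous Lyapunov function unless the flow satisfies a uniform Lipschitz condition. For IOS, the converse theorem of Sontag and Wang [17] concerns Lipschitz systems with uniformly bounded states; see [8, 10] for systems without such a bound. To our knowledge, these results do not recover a prescribed gain. This matters when the gain is zero, bounded, or zero on an interval, since any enlargement to class $\mathcal K_\infty$ destroys these features.

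In Section 2.1, we weaken the hypotheses of [5, Theorem 1] to a necessary and sufficient condition. The main change is that larger disturbances are taken into account progressively, as time increases. An example shows that this restriction cannot be dropped. Section 2.2 answers the question raised in [5] about its Barbălat-type theorem. In Section 3, we turn [5, Theorem 3] into an exact characterization of each gain. The characterizations need neither bounded states nor uniqueness of solutions. Section 4 applies the relaxed conditions to the adaptive controller studied in [5].

**Notation.** The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, $\mathbb B_R$ is the closed ball of radius $R$ centered at the origin, and $s^+:=\max\{s,0\}$. Smooth means $C^\infty$. For a $C^1$ function $V(t,x)$ and a vector $v$, we write $\dot V(t,x;v):=\partial_tV(t,x)+\nabla_xV(t,x)v$. A set-valued map is *regular* if it has non-empty convex values and a closed graph, and is bounded on bounded sets. Solutions are locally absolutely continuous. An inclusion is *forward complete* if every solution can be continued for all later times.

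## 2 Robust stability

The systems considered in [5] are
$$\dot x=f(x,d),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad d\in D\subseteq\mathbb R^m, \tag{1}$$
with $h$ continuous and locally essentially bounded inputs. We work with the more general model
$$\dot x\in F(x,s),\qquad y=h(x), \tag{2}$$
where $F(x,s)$ is the set of velocities allowed by inputs of magnitude at most $s$. A solution of (2) for a fixed $s\ge0$ is called an *$s$-solution*. The following is assumed throughout.

**Assumption 1 (Class of systems).** The map $F:\mathbb R^n\times\mathbb R_{\ge0}\rightrightarrows\mathbb R^n$ is regular, $F(x,s)\subseteq F(x,s')$ for $s\le s'$, and (2) is forward complete for every $s$.

Suppose that (1) is forward complete, that $D$ is closed and contains $0$, and that $f$ is continuous and locally Lipschitz in $x$, uniformly for bounded $d$. Put
$$F(x,s):=\operatorname{co}\{f(x,d):d\in D,\ |d|\le s\}.$$
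By the Filippov–Ważewski theorem [2], the $s$-solutions on a compact interval are the uniform limits of solutions of (1) with the same initial state and $\|d\|_\infty\le s$. The latter are uniformly bounded on bounded intervals [13, Proposition 5.1]. Hence Assumption 1 holds, and the stability notions below, including the gains, are the same for (1) and (2). The model (2) also covers discontinuous $f$, through its Krasovskii regularization, when the latter satisfies Assumption 1.

**Definition 1 (Output stability/attractivity).** In each item, the bound must hold for all $s\geq0$ and all $s$-solutions, with constants independent of $s$. The system (2) is

- *uniformly robustly globally output attractive (URGOA)* if, for all $\varepsilon,R>0$, there is $T$ such that $|x(0)|\le R$ implies $|y(t)|\le\varepsilon$ for $t\ge T$;
- *robustly Lyapunov output stable* if, for all $\varepsilon>0$, there is $\delta>0$ such that $|x(0)|\le\delta$ implies $|y(t)|\le\varepsilon$ for $t\ge0$;
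- *uniformly robustly globally asymptotically output stable (URGAOS)* if $|y(t)|\le\beta(|x(0)|,t)$ for some $\beta\in\mathcal{KL}$.

We use three standard facts. In the first two, taken from [7, §7], $G$ is regular and $\dot\xi\in G(\xi)$ is forward complete.

**(F1)** The solutions on $[0,T]$ that start in a compact set form a compact set for the uniform norm.

**(F2)** If equi-Lipschitz curves $z_i$ satisfy $\dot z_i\in G(z_i+\mathbb B_{\delta_i})$ a.e., with $\delta_i\to0$, then any uniform limit of the $z_i$ is a solution.

**(F3)** Let $\Phi(R,t)\geq0$ be non-decreasing in $R$ and tend to zero as $t\to\infty$. If $\sup_t\Phi(R,t)$ is finite and tends to zero as $R\to0$, then $\Phi\le\beta$ for some $\beta\in\mathcal{KL}$ [1, Lemma 15]. By [16, Proposition 7], for each $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
$$\alpha_1(\beta(R,t))\le\alpha_2(R)e^{-2t}. \tag{3}$$

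### 2.1 Robust UGAOS

The next statement characterizes the property obtained in [5, Theorem 1]. For (1), the quantifier $v\in F(x,t)$ amounts to taking $v=f(x,d)$ with $|d|\le t$.

**Theorem 1 (Characterization of URGOA and URGAOS).** *Under Assumption 1, the following are equivalent.*

*(a) The system (2) is URGOA and robustly Lyapunov output stable.*

*(b) There exist $V,W\in C^1(\mathbb R_{\ge0}\times\mathbb R^n;\mathbb R_{\ge0})$, $a\in\mathcal K$, $b\in\mathcal K_\infty$, $r>0$, a continuous positive definite $\rho$, and an open set $\Lambda\subseteq(0,\infty)$ with $\inf\Lambda=0$ such that, for all $t\ge0$, $x\in\mathbb R^n$ and $v\in F(x,t)$,*
$$W(t,x)\le b(|x|),\qquad V(t,x)\le b(1+|x|), \tag{4}$$
$$\dot V(t,x;v)\le-\rho(W(t,x)), \tag{5}$$
$$W(t,x)<r\ \Rightarrow\ a(|h(x)|)\le W(t,x), \tag{6}$$
$$W(t,x)\in\Lambda\ \Rightarrow\ \dot W(t,x;v)\le0, \tag{7}$$
*and one of the following holds:*

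- *i) $\liminf_{c\to\infty}\rho(c)>0$;*
- *ii) $W(t,x)\le\zeta(Q(x))$ for some $\zeta\in\mathcal K_\infty$ and some $Q\in C^1(\mathbb R^n;\mathbb R_{\ge0})$ that is non-increasing along all solutions of (2).*

*(c) Statement (b) holds with $V=W$ smooth and $\rho(c)=c$.*

*Moreover, (2) is URGAOS if and only if there exist a smooth $V$ and $a,b\in\mathcal K_\infty$ such that, for all $t\geq0$, $x\in\mathbb R^n$ and $v\in F(x,t)$,*
$$a(|h(x)|)\le V(t,x)\le b(|x|),\qquad \dot V(t,x;v)\le-V(t,x). \tag{8}$$

The hypotheses of [5, Theorem 1] are the case of (b) in which $V$ and $W$ do not depend on $t$ and $\Lambda=(0,r)$. The bounds (4) are automatic there, since $W(0)=0$. Here, monotonicity is needed only on arbitrarily thin bands of levels accumulating at zero, and only bounded disturbances are tested at any given time. The implication (b)⇒(a) is proved one solution at a time, so it also applies to (1) when $D$ is not closed.

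The direct part refines the argument of [5, 9]. For an open set $\Lambda\subseteq(0,\infty)$, define
$$\ell(c):=\inf\big(\Lambda\cap(c,\infty)\big)\in[c,\infty],\qquad c\ge0. \tag{9}$$
This function is non-decreasing. It tends to zero as $c\to0$ if $\inf\Lambda=0$, and it is finite if $\Lambda$ is unbounded.

**Lemma 1 (Monotonicity on a set of levels).** *Let $\phi,w:[0,T]\to\mathbb R_{\ge0}$ be absolutely continuous and let $c,\varepsilon\ge0$. Suppose that $\dot\phi\le-\rho(w)$ a.e. on $\{w>c\}$, and that $\dot w\le0$ a.e. on $\{w>c,\ w\in\Lambda\}$. Then*
$$w(t)\le\ell(\max\{w(\tau),c\}),\qquad 0\le\tau\le t\le T.$$
*If $w(T)>\max\{\ell(\varepsilon),\ell(c)\}$, then $w>\max\{\varepsilon,c\}$ on $[0,T]$ and $\int_0^T\rho(w)\,dt\le\phi(0)$.*

*Proof.* If the first inequality fails, then $\Lambda\cap(\max\{w(\tau),c\},w(t))$ contains an interval $[c_1,c_2]$ with $c_1<c_2$. On some subinterval of $[\tau,t]$, $w$ goes from $c_1$ to $c_2$ within $[c_1,c_2]$. This contradicts $\dot w\le0$. The lower bound on $w$ follows from the first inequality with $t=T$, and the last claim follows by integration. ∎

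For the converse, we call $K$ a *trap* of an inclusion if $K$ is closed, solutions starting in $K$ stay in $K$, and, for each $R$, all solutions starting in $\mathbb B_R$ are in $K$ after a common finite time. The next lemma is a separation result of the kind used in [4, 6, 18], from which we take the idea of enlarging the inclusion before smoothing. We prove it in the form needed here, with both sets possibly unbounded.

**Lemma 2 (Smooth separation from a trap).** *Let $G:\mathbb R^N\rightrightarrows\mathbb R^N$ be regular and $\dot\xi\in G(\xi)$ forward complete. Let $K$ be a trap and $C$ a closed set disjoint from $K$. Then there is a smooth $U\ge0$ with $U=0$ on $K$, $U\ge1$ on $C$, and $\nabla U(\xi)v\le-U(\xi)$ for all $\xi$ and $v\in G(\xi)$.*

*Proof.* **Step 1: compact sets.** Let $E\subseteq\mathbb B_R$ be compact and disjoint from a trap $K$. We construct a smooth $u\ge0$, with compact support disjoint from $K$, such that $u\ge1$ on $E$ and
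$$\nabla u(\xi)v\le-2u(\xi),\qquad \xi\in\mathbb B_R,\ v\in G(\xi). \tag{10}$$
We may assume $E\neq\emptyset$. For $0<\delta<1/2$, a *$\delta$-path* is a continuous curve $z:[0,T]\to\{|\xi|<R+2\}$, $T\ge0$, with finitely many affine pieces, such that

- each piece lies in an open ball of radius $2\delta$ around some point $\xi'$ and has its velocity in $G(\xi')$;
- $\operatorname{dist}(z(T),E)<2\delta$.

These curves have a common Lipschitz constant. Choose $T_0>0$ such that all solutions from $\mathbb B_{R+2}$ are in $K$ at time $T_0$.

For small $\delta$, every $\delta$-path has duration at most $T_0$. Otherwise, keep the last $T_0$ time units of longer paths and let $\delta\to0$. By Arzelà–Ascoli and (F2), we obtain a solution from $\mathbb B_{R+2}$ that is in $E$ at time $T_0$, which is impossible. For small $\delta$, every $\delta$-path also starts at distance more than $2\delta$ from $K$. Otherwise, as the durations are bounded, the same argument gives a solution from $K$ to $E$, possibly of zero duration. Fix $\delta$ with both properties.

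Let $u_*(\xi)$ be the supremum of $e^{2T}$ over the $\delta$-paths starting at $\xi$, and $0$ if there are none. This function is bounded. It is lower semicontinuous, since small translates of a $\delta$-path are $\delta$-paths. It is at least $1$ where $\operatorname{dist}(\xi,E)<2\delta$, and it vanishes where $\operatorname{dist}(\xi,K)\le2\delta$ or $|\xi|\ge R+2$. Let $u$ be its convolution with a smooth probability density supported in $\mathbb B_\delta$. Only (10) remains to be checked.

Take $\xi\in\mathbb B_R$, $v\in G(\xi)$, $\eta\in\mathbb B_\delta$ and $\tau>0$ with $\tau|v|<\delta$. The segment from $\xi-\eta$ to $\xi-\eta+\tau v$ can be put in front of any $\delta$-path starting at its endpoint. Hence
$$u_*(\xi-\eta)\ge e^{2\tau}u_*(\xi-\eta+\tau v).$$
Integrating in $\eta$ gives $u(\xi)\ge e^{2\tau}u(\xi+\tau v)$, and (10) follows as $\tau\to0$.

**Step 2: summation.** Let $K_0:=K$. For $j\ge1$, let $K_j$ be the union of $K$ and all points reachable from $\mathbb B_j$. By (F1), $K_j$ is the union of $K$ and a compact set, so it is a trap. Choose $0=R_0<R_1<\cdots$, tending to infinity, with $K_j\setminus K\subseteq\{|\xi|<R_j\}$. Starting from $u_{-1}:=0$, set
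$$E_j:=\big(C\cap\{R_j\le|\xi|\le R_{j+1}\}\big)\cup\big(\operatorname{supp}u_{j-1}\cap\{|\xi|\ge R_j\}\big).$$
This compact set misses $K$, and hence $K_j$. Let $u_j$ be given by Step 1 for $E_j$, $K_j$ and a ball containing $E_j\cup\mathbb B_{R_{j+1}}$. Then $u_j$ can violate the inequality in (10) only on $E_{j+1}\setminus E_j$. So, for some $M_j\ge1$,
$$\nabla u_j(\xi)v+u_j(\xi)\le-\mathbf 1_{E_j}(\xi)+M_j\mathbf 1_{E_{j+1}}(\xi),\qquad \xi\in\mathbb R^N,\ v\in G(\xi).$$
Put $c_0:=1$, $c_{j+1}:=M_jc_j$ and $U:=\sum_{j\geq0} c_ju_j$. The sum is locally finite, because $u_j$ vanishes on $\mathbb B_j$ for $j\geq1$. It is zero on $K$ and at least $1$ on $C$. Each point belongs to finitely many $E_j$, so the weighted inequalities telescope to $\nabla U(\xi)v+U(\xi)\le0$. ∎

Adding time as a state variable provides the traps needed to apply this lemma.

**Proposition 1 (From an estimate to a smooth function).** *Let $G:\mathbb R_{\ge0}\times\mathbb R^n\rightrightarrows\mathbb R^n$ be regular and $\dot x\in G(t,x)$ forward complete. Let $\omega(t,x)\ge0$ be upper semicontinuous, and let $p(x)\ge0$ be continuous and radially unbounded. Suppose that all solutions satisfy*
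$$\omega(t,x(t))\le p(x(t_0))e^{-2(t-t_0)},\qquad t\ge t_0\ge0. \tag{11}$$
*Then there are a smooth $V$ and $\alpha\in\mathcal K_\infty$ such that, for all $t\geq0$, $x\in\mathbb R^n$ and $v\in G(t,x)$,*
$$\max\{\alpha(\omega),\ \omega-2e^{-t}\}\le V\le4p,\qquad\dot V(t,x;v)\le-V(t,x).$$

*Proof.* Set $G(t,x):=\{0\}$ for $t<0$, and replace $G(0,x)$ by $\operatorname{co}(G(0,x)\cup\{0\})$. This leaves the solutions on $t\geq0$ unchanged, and $(\dot t,\dot x)\in\{1\}\times G(t,x)$ is a regular, forward complete inclusion on $\mathbb R^{1+n}$.

For $k\in\mathbb Z$, let $K_k$ be the set of points $(t,x(t))$, where $x$ is a solution on an interval $[t_0,t]\subset\mathbb R_{\ge0}$ and
$$p(x(t_0))e^{2t_0-t}\le2^k.$$
When $t$ is bounded, so are $t_0$ and $x(t_0)$. Thus $K_k$ is closed by (F1). As a solution is continued, the left-hand side decreases to zero, uniformly for bounded initial data. So $K_k$ is a trap. It contains $\{t\ge0,\ e^tp(x)\le2^k\}$. By (11), it misses the closed set $C_k:=\{t\ge0,\ H\ge2^{k+1}\}$, where $H:=e^t\omega$.

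Compose the function of Lemma 2 with a smooth non-decreasing function that vanishes at $0$ and equals $1$ on $[1,\infty)$. We get a smooth $\psi_k$ with values in $[0,1]$ such that $\psi_k=0$ on $K_k$, $\psi_k=1$ on $C_k$, and $\dot\psi_k\le0$. Choose a non-decreasing sequence $\epsilon_k>0$ with $\epsilon_k=1$ for $k\ge0$ and $\epsilon_k\|\psi_k\|_{C^{|k|}(\mathbb B_{|k|})}\le2^k$ for $k<0$. For $t\ge0$, set
$$Z:=\sum_{k\in\mathbb Z}\epsilon_k2^{k+1}\psi_k,\qquad V:=e^{-t}Z.$$
Only indices with $2^k<e^tp(x)$ contribute. Therefore $Z$ is smooth, $Z\le4e^tp$ and $\dot Z\le0$. This gives the upper bound on $V$ and its decay.

If $2^{j+1}\le H<2^{j+2}$, then $\psi_k=1$ for all $k\le j$. It follows that $Z\ge H-2$ and $Z\ge\epsilon(H)H/2$, where $\epsilon$ is the non-decreasing function equal to $\epsilon_j$ on $[2^{j+1},2^{j+2})$. Since $H\ge\omega$, the lower bound holds with $\alpha(c):=\frac12\int_0^c\epsilon$. ∎

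*Proof of Theorem 1.* Clearly (c) implies (b). Assume (b), and take an $s$-solution with $|x(0)|\le R$. Since $\dot x(t)\in F(x(t),s+t)$, Lemma 1 applies with $c=0$ to
$$\phi(t):=V(s+t,x(t)),\qquad w(t):=W(s+t,x(t)).$$
We get $w\le\ell(b(R))$, which together with (6) proves robust Lyapunov output stability.

Given $\varepsilon>0$, choose $\varepsilon'>0$ with $\ell(\varepsilon')<\min\{r,a(\varepsilon)\}$. If $|y(T)|>\varepsilon$, then $w(T)>\ell(\varepsilon')$ by (6). Lemma 1 gives $w>\varepsilon'$ on $[0,T]$ and $\int_0^T\rho(w)\,dt\le b(1+R)$. Under either i) or ii), $\rho(w)$ has a positive lower bound on $[0,T]$ that depends only on $\varepsilon'$ and $R$. This bounds $T$ independently of $s$ and proves (a).

Now assume (a). By (F3), $\min\{|y(t)|,1\}\le\beta(|x(0)|,t)$ for some $\beta\in\mathcal{KL}$. Take $\alpha_1,\alpha_2$ as in (3), and set
$$G(t,x):=F(x,t),\qquad\omega:=\alpha_1(\min\{|h(x)|,1\}),\qquad p:=\alpha_2(|x|).$$
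Up to time $T$, a solution of $\dot x\in G(t,x)$ is a $T$-solution of (2). Hence this inclusion is forward complete and satisfies (11). Proposition 1 yields (c), with $a=\alpha\circ\alpha_1$, $r=a(1)$ and $b=4\alpha_2$.

Under URGAOS, the same argument with $|h|$ in place of $\min\{|h|,1\}$ yields (8). Conversely, (8) applied to $V(s+t,x(t))$ gives $a(|y(t)|)\le e^{-t}b(|x(0)|)$. ∎

**Example 1 (The restriction $|d|\le t$ is needed).** Consider the analytic system
$$\dot x=-x\,m(x^2,d),\qquad y=x,\qquad m(u,d):=\big((u-1)^2+e^{-d^2}\big)^{1/4},$$
with $D=\mathbb R$. It satisfies the standing assumptions of [5, Section 2]. Let $W:=x^2$ and
$$V(t,x):=\int_0^{x^2}\frac{du}{m(u,t)}+\int_0^\infty\Big(\frac1{\sqrt{|u-1|}}-\frac1{m(u,t)}\Big)du.$$
The second integrand is positive, integrable at $u=1$, and $O(u^{-5/2})$ at infinity. The function $V$ is $C^1$, and $\partial_tV=-\int_{x^2}^\infty\partial_t(1/m)\,du\le0$, so (4) holds. For $|d|\le t$,
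$$\dot W\le0,\qquad \dot V\le-2x^2\,\frac{m(x^2,d)}{m(x^2,t)}\le-2W.$$
Theorem 1 gives URGOA. Since $|x|$ is non-increasing, the system is URGAOS.

Suppose that some pair satisfying (4) and (6) satisfied (5) for all $d\in\mathbb R$. Taking $x=1$ and letting $d\to\infty$ would give $\partial_tV(t,1)\le-\rho(W(t,1))$, with $\min\{r,a(1)\}\le W(t,1)\le b(1)$. Then $V(t,1)$ would become negative. So [5, Theorem 1] does not apply for any choice of $V$ and $W$, and time dependence alone would not help.

### 2.2 Non-uniform notions

In [5, Theorem 2], output convergence is deduced from a lower bound on the derivative of $W$, imposed on the whole state space. The authors ask whether it is enough to impose it where $W$ is small. A level-crossing argument shows that it is.

**Proposition 2 (Local condition for output convergence).** *Let $V,W,Q\in C^1(\mathbb R^n;\mathbb R_{\ge0})$, $a\in\mathcal K$ and $r>0$. Let $\rho,\kappa:\mathbb R_{\geq0}\to\mathbb R_{\geq0}$ be continuous, with $\rho$ positive definite. Suppose that, for all $x$ and all $d\in D$,*
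$$\nabla V(x)f(x,d)\le-\rho(W(x)),\qquad\nabla Q(x)f(x,d)\le0,$$
$$W(x)<r\ \Rightarrow\ a(|h(x)|)\le W(x)\ \text{ and }\ \nabla W(x)f(x,d)\ge-\kappa(Q(x)).$$
*Suppose also that $\liminf_{c\to\infty}\rho(c)>0$, or that $W\le\zeta\circ Q$ for some $\zeta\in\mathcal K_\infty$. Then $y(t)\to0$ along every solution of (1) defined on $\mathbb R_{\ge0}$.*

*Proof.* Let $w(t):=W(x(t))$. Since $\int_0^\infty\rho(w)\,dt\le V(x(0))$, either of the last two hypotheses implies that $\{w\ge c\}$ has finite measure for each $c>0$. In particular, $\liminf w=0$.

If $\limsup w>0$, choose $c>0$ with $2c<\min\{r,\limsup w\}$. There are infinitely many disjoint intervals on which $w$ goes from $2c$ to $c$ within $[c,2c]$. On each, $\dot w\ge-M$ a.e., where $M:=1+\max_{[0,Q(x(0))]}\kappa$. Each therefore has length at least $c/M$, which contradicts the finite measure of $\{w\geq c\}$. Hence $w\to0$, and so $y\to0$. ∎

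## 3 IOS based on output dissipation

We now let the input have a persistent effect on the output. We measure this effect in the maximum form, which is the one delivered by the proof of [5, Theorem 3].

**Definition 2 (Gain, p-IOS and IOS).** A continuous non-decreasing $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is a *gain* of (2) if there is $\beta\in\mathcal{KL}$ such that, for all $s\ge0$, all $s$-solutions satisfy
$$|y(t)|\le\max\{\beta(|x(0)|,t),\gamma(s)\},\qquad t\ge0. \tag{12}$$
The system is *practically IOS (p-IOS)* if it has a gain, and *IOS* if it has a gain with $\gamma(0)=0$.

As $\beta+\gamma\le\max\{2\beta,2\gamma\}$, these are the usual notions of p-IOS and IOS.

**Theorem 2 (Characterization of a prescribed gain).** *Under Assumption 1, for every continuous non-decreasing $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, the following are equivalent.*

*(a) The function $\gamma$ is a gain of (2).*

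*(b) There exist*

- *functions $W$ and $V_s$, $s\ge0$, in $C^1(\mathbb R_{\ge0}\times\mathbb R^n;\mathbb R_{\ge0})$,*
- *$a,b\in\mathcal K_\infty$ and a continuous positive definite $\rho$,*
- *an unbounded open set $\Lambda\subseteq(0,\infty)$ with $\inf\Lambda=0$,*
- *a function $\chi(t,s)\ge0$, non-increasing in $t$ and non-decreasing in $s$,*

*such that, for all $t,s\ge0$, $x\in\mathbb R^n$ and $v\in F(x,s)$, with $\ell$ as in (9),*
$$a(|h(x)|)\le W(t,x)\le\max\{b(|x|),\chi(t,0)\},\qquad V_s(t,x)\le b(1+|x|), \tag{13}$$
$$W(t,x)\ge\chi(t,s)\ \Rightarrow\ \dot V_s(t,x;v)\le-\rho(W(t,x)), \tag{14}$$
$$W(t,x)\ge\chi(t,s),\ \ W(t,x)\in\Lambda\ \Rightarrow\ \dot W(t,x;v)\le0, \tag{15}$$
$$\lim_{t\to\infty}\ell(\chi(t,s))\le a(\gamma(s)). \tag{16}$$

*(c) Statement (b) holds with $W$ and all $V_s$ smooth, $a(c)=c$, $\rho\in\mathcal K_\infty$, $\Lambda=(0,\infty)$ and $\chi(t,s)=\gamma(s)+(1+s)e^{-t}$.*

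*Moreover, if $\gamma$ is an unbounded gain and $\nu>1$, then in (c) one can take $V_s$ independent of $s$, provided that $\chi$ is replaced by $\nu\chi$ in (14).*

Theorem 3 of [5] is the implication (b)⇒(a) when nothing depends on $t$, $V_s=V$ and $\Lambda=(0,\infty)$. In that case $\ell$ is the identity and $\gamma=a^{-1}\circ\chi$. Theorem 2 applies equally to gains that are bounded, zero on an interval, or positive at the origin. One dissipation rate $W$ serves for all input magnitudes. Example 2 below shows that the dependence of $V_s$ on $s$ cannot in general be removed without losing the exact gain.

In the converse, $W$ plays the role of the redefined output of Sontag and Wang [15]. To make it smooth without enlarging the gain, we treat its value as an extra state variable and define it implicitly, as in the method of implicit Lyapunov functions [12].

*Proof of Theorem 2.* Clearly (c) implies (b). Assume (b). Take $t_0\ge0$ and an $s$-solution with $|x(0)|\le R$. Lemma 1 applies with
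$$\phi(t):=V_s(t_0+t,x(t)),\qquad w(t):=W(t_0+t,x(t)),\qquad c:=\chi(t_0,s).$$
Suppose that $w(T)>\ell(c)$. Then $w>c$ on $[0,T]$. By (13), $w(0)\le b(R)$, and so $w\le\ell(b(R))$ on $[0,T]$. If also $w(T)>\ell(\varepsilon)$ for some $\varepsilon>0$, then
$$T\cdot\min_{[\varepsilon,\ \ell(b(R))]}\rho\ \le\ b(1+R).$$
Let $\Phi(R,T)$ be the supremum of $w(T)$ over all $t_0$, $s$ and solutions with $|x(0)|\le R$ and $w(T)>\ell(c)$, and $0$ if there are none. The two bounds show that (F3) applies to $\Phi$. Thus, for some $\tilde\beta\in\mathcal{KL}$ independent of $t_0$ and $s$,
$$a(|y(T)|)\le\max\{\tilde\beta(|x(0)|,T),\ \ell(\chi(t_0,s))\}.$$
Letting $t_0\to\infty$ and using (16) proves (a).

Now assume (a). Adding $Re^{-t}$ to $\beta(R,t)$, we may assume that $\beta(\cdot,t)\in\mathcal K_\infty$. Define $\chi$ as in (c), for all $t\in\mathbb R$. Let $\sigma(t,c)\ge0$ be the unique solution of
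$$\chi(t,\sigma(t,c))=\max\{c,\chi(t,0)\}.$$
It is continuous and non-decreasing in each argument.

**Step 1: an extended inclusion.** We use coordinates $(t,x,q)\in\mathbb R^{n+2}$ and write $c:=\gamma(0)+e^q$. Thus $c\ge\chi(t,0)$ means $t+q\ge0$, and it implies $t+c\geq t+e^{-t}>0$. Consider the regular map
$$\hat G(t,x,q):=\{(u,uv,1-u):u\in[0,1],\ v\in F(x,\sigma(t,c))\}.$$
Along its solutions, $t$ and $q$ are non-decreasing and $t+q$ increases at unit rate.

For a solution from $(t_1,x_1,q_1)$ to $(t_2,x_2,q_2)$, we have $x=z\circ t$, where $z$ is a $\sigma(t_2,c_2)$-solution of (2) on $[t_1,t_2]$. Indeed, $|\dot x|\le M\dot t$ for some constant $M$, so $z$ is well defined and Lipschitz. The parameters at which $\dot t=0$ or the inclusion fails have a null image under $t$. At the other parameters, $\dot z(t)=\dot x/\dot t\in F(z(t),\sigma(t_2,c_2))$. By (F1), solutions of the extended inclusion are therefore bounded on bounded intervals, and it is forward complete.

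**Step 2: a trap.** Let $K$ be the set of $(t,x,q)$ with $t+q\ge0$ for which there is a $\sigma(t,c)$-solution $z$ on an interval $[0,T]$ satisfying
$$0\le T\le t+c,\qquad z(T)=x,\qquad 2\beta(|z(0)|,T)\le c.$$

The set $K$ is closed. Along a convergent sequence in $K$, both $T$ and $z(0)$ are bounded, so (F1) provides a limit curve. If $\bar\sigma$ is the limit of $\sigma(t,c)$, this curve is an $s$-solution for every $s>\bar\sigma$. It is then a $\bar\sigma$-solution, since $F$ has a closed graph.

The set $K$ is invariant, by Step 1 and concatenation.

Finally, take solutions starting in a bounded set. After a common time, they reach points $(t_1,x_1,q_1)$ of a bounded set with $t_1+q_1\ge0$. From then on, use the curve $z$ that starts at $x_1$, for which $T=t-t_1\le t+c$. After $\tau$ further time units, either $T\ge\tau/2$ or $q-q_1\ge\tau/2$. Since $c\geq e^{q_1}$, either case gives $2\beta(|x_1|,T)\le c$ for $\tau$ uniformly large. So $K$ is a trap.

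**Step 3: the dissipation rate.** On $K$, (12) gives $|h(x)|\le\max\{c/2,\gamma(\sigma(t,c))\}<c$. Hence $K$ is disjoint from the closed set
$$C:=\{|h(x)|\ge c\}\cup\{t+q\le-1\}.$$
Let $U$ be given by Lemma 2. Taking $u=0$ and $u=1$ in $\hat G$, we get
$$\partial_qU\le-U,\qquad\partial_tU+\nabla_xU\,v\le-U\quad\text{for }v\in F(x,\sigma(t,c)). \tag{17}$$
For fixed $(t,x)$, we have $U\ge1$ when $q\le-t-1$, and $U=0$ for large $q$ (take $T=0$ in Step 2). By (17), the equation $U=1/2$ has a unique solution $q(t,x)$, which is smooth by the implicit function theorem. Set
$$W(t,x):=\gamma(0)+e^{q(t,x)}.$$
The point $(t,x,q(t,x))$ is not in $C$, so $|h(x)|<W(t,x)$. If $W(t,x)\ge\chi(t,s)$, then $s\le\sigma(t,W(t,x))$. For $v\in F(x,s)$, (17) then gives
$$\dot W(t,x;v)=-e^{q}\,\frac{\partial_tU+\nabla_xU\,v}{\partial_qU}<0,$$
which proves (15).

Next, every $s$-solution on $[t_0,t]\subset\mathbb R_{\ge0}$ satisfies
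$$W(t,x(t))<\max\{2\beta(|x(t_0)|,t-t_0),\ \chi(t,s)\}. \tag{18}$$
Indeed, if $c$ is the right-hand side, the corresponding point $(t,x(t),q)$ lies in $K$, where $U=0$. Taking $t=t_0$ and $s=0$ gives the upper bound on $W$ in (13).

**Step 4: the Lyapunov functions.** Let $\alpha_1,\alpha_2$ satisfy (3) for $2\beta$. Fix $s$. Define $\omega:=\alpha_1(W)$ on the closed set $\{W(t,x)\ge\chi(t,s)\}$, and $\omega:=0$ elsewhere. This function is upper semicontinuous. By the strict inequality (18), it satisfies (11) for $G(t,x)=F(x,s)$ and $p=\alpha_2(|x|)$. With $V$ from Proposition 1, put $V_s:=V+2e^{-t}$. Then
$$V_s\le4\alpha_2(|x|)+2,\qquad\dot V_s\le-V_s\le-\omega.$$
This proves (c), with $\rho=\alpha_1$ and $b$ independent of $s$.

**Step 5: a single Lyapunov function.** Let $\gamma$ be unbounded and $\nu>1$. Set
$$G(t,x):=F\big(x,\sigma(t,W(t,x)/\nu)\big).$$
Take a solution with $t_0\ge0$ and $|x(t_0)|\le R$, and let $w(t):=W(t,x(t))$. By Step 3, $\dot w\le0$ wherever $w\ge\chi(t,0)$. Thus
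$$w\le\bar c:=\max\{2\beta(R,0),\chi(0,0)\}.$$
So $x$ is an $\bar s$-solution of (2) for any $\bar s$ with $\gamma(\bar s)\ge\bar c$. In particular, the inclusion is forward complete, and $|x(t)|$ is bounded in terms of $R$ and $t-t_0$.

Suppose that $w(\tau)\le\max\{c,\chi(\tau,0)\}$ for all $\tau\ge t_1$. Then $x$ is a $\sigma(t,c/\nu)$-solution on $[t_1,t]$, and (18) gives
$$w(t)\le\max\{2\beta(|x(t_1)|,t-t_1),\ c/\nu,\ \chi(t,0)\}.$$
By induction, there are times $T_j$, depending only on $j$ and $R$, such that $w(t)\le\max\{\bar c\nu^{-j},\chi(t,0)\}$ for $t\ge t_0+T_j$.

Let $\omega_0:=W$ on $\{W\ge\nu\chi(t,0)\}$, and $\omega_0:=0$ elsewhere. Along the solution, $\omega_0\le\bar c$ always, and $\omega_0\le\bar c\nu^{-j}$ for $t\ge t_0+T_j$. By (F3), $\omega_0(t,x(t))\le\hat\beta(1+|x(t_0)|,t-t_0)$ for some $\hat\beta\in\mathcal{KL}$. Take $\alpha_1,\alpha_2$ satisfying (3) for $\hat\beta$, and apply Proposition 1 with $\omega=\alpha_1(\omega_0)$ and $p=\alpha_2(1+|x|)$. If $W\ge\nu\chi(t,s)$, then $F(x,s)\subseteq G(t,x)$ and $\omega_0=W$. So $V+2e^{-t}$ is the required function. ∎

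**Remark 1 (Additive gains).** The estimate $|y(t)|\le\beta(|x(0)|,t)+\gamma(s)$ holds for some $\beta\in\mathcal{KL}$ if and only if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and smooth functions $V_s$ with
$$\alpha_1\big((|h(x)|-\gamma(s))^+\big)\le V_s\le4\alpha_2(|x|)+2e^{-t},\qquad\dot V_s\le-V_s\ \text{ for }v\in F(x,s).$$
Necessity follows from (3) and Proposition 1. For sufficiency, integrate along $(t_0+t,x(t))$ and let $t_0\to\infty$. No common dissipation rate is asserted in this case.

**Example 2 (The dependence on $s$ is needed).** Consider $\dot x=-(x-d)^{1/3}$, $y=x$, with $D=\mathbb R$. Along an $s$-solution, $|x|$ decreases while it exceeds $s$, and it is at most $s$ after time $\frac32|x(0)|^{2/3}$. Hence $\gamma(s)=s$ is a gain.

Suppose that (b) holds for this gain with $V_s=V$. For $\delta\in(0,1)$, the input $d=x-\delta$ generates $x(t)=2-\delta^{1/3}t$ on $[0,\delta^{-1/3}]$. Applying (16) on a finite grid and using monotonicity in $s$, we find $t_0$ with $\chi(t_0,s)\le a(s+\delta)$ for all $s\in[0,2]$. Since $W\geq a(x)$, (14) applies along $(t_0+t,x(t))$ with $s=d(t)$. By (13), $W$ stays in a compact subset of $(0,\infty)$ that is independent of $\delta$. So $V$ decreases by at least a fixed positive multiple of $\delta^{-1/3}$. For small $\delta$, this contradicts $0\le V\le b(3)$.

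## 4 Application to robust adaptive control

We return to the plant $\dot y=\theta y\varphi(y)+u+d$ of [5, Section 4], with $\varphi$ smooth, under the deadzone-adapted disturbance suppression law of Karafyllis and Krstic [11]. The closed loop is
$$\dot y=y\big(g(y)-e^zk(y)\big)+d,\qquad\dot z=\Gamma e^{-z}P(y), \tag{19}$$
where
$$P(y):=\Big(\frac{y^2}2-\varepsilon\Big)^+,\qquad k(y):=\frac{1+y^2\varphi^2(y)}{4a_0}+\frac{c_0}2+\frac{\varphi^2(y)}{2c_0},\qquad g(y):=\theta\varphi(y)-\frac{c_0}2-k(y).$$
The constants $\Gamma,\varepsilon,a_0,c_0$ are positive; the last two are called $a$ and $c$ in [5]. The output is $\tilde y:=(|y|-y_*)^+$, with $y_*:=\sqrt{2\varepsilon}$. Completing a square gives
$$y^2g(y)\le a_0\theta^2-c_0y^2. \tag{20}$$
Thus $y$ is bounded for bounded inputs, and (19) is forward complete. Define
$$s_*:=-y_*\max\{g(y_*),g(-y_*)\}.$$

**Proposition 3 (Threshold for uniform disturbance rejection).** *If $0\le s_0<s_*$, then (19) with output $\tilde y$ is IOS with a gain that vanishes on $[0,s_0]$. If $s\ge0$ and $s>s_*$, then it is not URGOA for $D=[-s,s]$.*

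In particular, IOS holds when $s_*>0$. When $s_*<0$, uniform convergence fails even without disturbances. The IOS condition in [5] is an inequality for all $|y|\ge y_*$, and it forces $g(\pm y_*)\le-1/(4a_0)$. Here only the signs of $g(\pm y_*)$ matter. For $\varphi\equiv1$, the threshold for IOS is
$$\theta=c_0+\frac1{2c_0}+\frac{1+2\varepsilon}{4a_0}.$$

*Proof.* Let $W:=P^2/2$, so that $\tilde y^4/8\le W\le y^4/8$. Since $y^2k(y)\ge c_0\varepsilon$ where $P>0$, we have for $|d|\le s$
$$\dot W\le P\,\big(y^2g(y)+|y|s-c_0\varepsilon e^z\big).$$
Fix $s_1\in(s_0,s_*)$. By continuity, there is $r_1>0$ such that $|y|g(y)\le-s_1$ whenever $0<W<r_1$. Choose a continuous non-decreasing $\chi$ that vanishes on $[0,s_0]$ and satisfies $\chi(s)\ge\max\{r_1,2s^4/c_0^4\}$ for $s\ge s_1$.

Suppose that $W\ge\chi(s)$. Then either $s\le s_1$, or both $W\ge r_1$ and $s\le c_0|y|/2$. In particular, $\dot W\le0$ if $0<W<r_1$. In both cases, (20) gives
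$$y^2g(y)+|y|s\ \le\ a_0\theta^2+s_1|y|-\frac{c_0}2y^2\ \le\ M:=a_0\theta^2+\frac{s_1^2}{2c_0}.$$
The middle term is negative when $W$ exceeds some $r_2$. So (15) holds with $\Lambda=(0,r_1)\cup(r_2,\infty)$. Moreover, the function
$$V:=W+\frac1{2c_0\varepsilon\Gamma}\big((M+1-c_0\varepsilon e^z)^+\big)^2$$
satisfies $\dot V\le-P=-\sqrt{2W}$ when $W\geq\chi(s)$. The function $\ell\circ\chi$ is non-decreasing, vanishes on $[0,s_0]$ and is continuous at $s_0$. It therefore has a continuous non-decreasing majorant that vanishes on $[0,s_0]$. Theorem 2 gives the first claim.

For the second claim, suppose that $y_*g(y_*)+s>0$; the case of $-y_*$ is symmetric. Choose $z_0$ so negative that $f_0(y):=y(g(y)-e^{z_0}k(y))$ satisfies $f_0(y_*)>-s$. There are two cases.

- If $f_0(y_*)\le0$, the input $d=-f_0(y_*)\in D$ holds the state at $(y_*,z_0)$.
- If $f_0(y_*)>0$, the backward solution from $(y_*,z_0)$ with $d=0$ stays in $[0,y_*]\times\{z_0\}$, because $f_0(0)=0$.

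In both cases, $(y_*,z_0)$ can be reached at any prescribed time from a fixed compact set. Applying $d=s$ from then on produces a positive output, whose size does not depend on that time. This rules out URGOA. ∎

## 5 Conclusion and perspectives

Under Assumption 1, the output dissipation conditions of [5] can be weakened until they characterize uniform robust output stability for unbounded disturbances, and each prescribed IOS gain in the maximum form. The two examples show that the restriction on the disturbances in Theorem 1, and the dependence on the input bound in Theorem 2, cannot be dropped. The adaptive example shows that requiring monotonicity only on a set of levels is useful even with time-independent functions.

We have not treated the boundary case $s=s_*$ of Proposition 3, and we do not know whether the last assertion of Theorem 2 holds for all bounded gains. The converse proofs rely on local compactness and convolution, so an extension to time-delay systems or partial differential equations would need other tools.

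## References

[1] F. Albertini, E. D. Sontag. Continuous control-Lyapunov functions for asymptotically controllable time-varying systems. *Int. J. Control* 72, 1999.

[2] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] P. Bachmann, A. Mironchenko. Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601, 2026.

[4] P. Bernard, S. Suhr. Lyapounov functions of closed cone fields: from Conley theory to time functions. *Comm. Math. Phys.* 359, 2018.

[5] A. Chaillet, I. Karafyllis, Y. Wang. Robust output stability and input-to-output stability based on output dissipation. arXiv:2506.10479, 2025.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations* 149, 1998.

[7] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

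[8] B. Ingalls, Y. Wang. On input-to-output stability for systems not uniformly bounded. *Proc. IFAC NOLCOS*, 2001.

[9] I. Karafyllis, A. Chaillet. Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barbălat's lemma. *Automatica* 132, 2021.

[10] I. Karafyllis, Z.-P. Jiang. *Stability and Stabilization of Nonlinear Systems*. Springer, 2011.

[11] I. Karafyllis, M. Krstic. *Robust Adaptive Control: Deadzone-Adapted Disturbance Suppression*. SIAM, 2025.

[12] V. I. Korobov. A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Mat. Sb.* 109, 1979.

[13] Y. Lin, E. D. Sontag, Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM J. Control Optim.* 34, 1996.

[14] J. Orłowski, A. Chaillet, M. Sigalotti. Counterexample to a Lyapunov condition for uniform asymptotic partial stability. *IEEE Control Syst. Lett.* 4, 2020.

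[15] E. D. Sontag, Y. Wang. Notions of input to output stability. *Systems Control Lett.* 38, 1999.

[16] E. D. Sontag. Comments on integral variants of ISS. *Systems Control Lett.* 34, 1998.

[17] E. D. Sontag, Y. Wang. Lyapunov characterizations of input to output stability. *SIAM J. Control Optim.* 39, 2000.

[18] A. R. Teel, L. Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.* 5, 2000.
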